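\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rn}{\R^n}
\newcommand{\Rge}{\R_{\ge 0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\ph}{\varphi}
\newcommand{\Om}{\Omega}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sf}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\xs}{\mathbf{x}}
\newcommand{\us}{\mathbf{u}}
\newcommand{\traj}{\xs_x^{\us}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
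\DeclareMathOperator{\inte}{int}

\title{\LARGE \bf
Two-Piece CBFs: Two Smooth Functions Certify Every Open Control Invariant Set of a Lipschitz System
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Viscosity control barrier functions (CBFs) are exactly the continuous functions that give CBF-type safety guarantees, but they can be too irregular to check by differentiation or to use directly in a feedback law.
Smooth CBFs have neither drawback, yet some control invariant sets have none.
We determine how much non-smoothness safety requires, for Lipschitz dynamics with a compact control set, no disturbance, and a locally Lipschitz class $\K$ function $\al$.
Every non-negative viscosity CBF $h$ is a locally uniform limit of maxima of \emph{two} functions that are smooth on $\{h>0\}$ and satisfy the strict classical CBF inequality there wherever they attain the maximum.
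The safe set and $\al$ are unchanged, and the number two depends on neither the dimension nor the number of inputs.
It follows that an open set is control invariant if and only if it has such a two-piece CBF.
For control-affine systems with a convex control set, every such set is then rendered invariant by two smooth feedback laws and one bit of memory.
Likewise, two polynomials certify the finite-horizon avoid value function of Hamilton-Jacobi reachability to any accuracy when the constraint set is bounded.
One piece is not always enough, and with an adversarial disturbance $n$ pieces can be necessary in dimension $n$.
\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) \cite{Ames} and Hamilton-Jacobi reachability (HJR) \cite{Mitchell} both certify safety through a scalar function of the state.
A traditional CBF is differentiable, so its defining inequality can be checked point by point and imposed as a constraint on the input.
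Such a function need not exist, however.
A vehicle heading for an obstacle must pass on one side or the other, and a continuous feedback cannot make this choice.
The value functions of HJR encode such choices, at the price of being non-differentiable.

Building on \cite{Choi}, Hirsch, Fisac, and Herbert \cite{HFH} joined the two frameworks by reading the CBF inequality in the viscosity sense.
They showed that the resulting viscosity CBFs are exactly the continuous functions with a CBF-type guarantee, and that this class is closed under maxima and limits.
This leaves open how much of the class is actually needed.
A viscosity CBF need not be locally Lipschitz, and its guarantee is realized by open-loop signals.
The non-smooth certificates that are verified and implemented in practice are far more special, being assembled from finitely many smooth pieces \cite{Glotfelter,Marley,Jiang}.
Even if such certificates always exist, one might expect the number of pieces to grow with the dimension, or with the number of maneuvers among which the controller must choose.

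In this work, we show that two pieces are enough.
Our setting is that of \cite{HFH}: Lipschitz dynamics, a compact control set, no disturbance, a locally Lipschitz class $\K$ function, and a CBF inequality imposed on the open safe set $\{h>0\}$.
We prove that every non-negative viscosity CBF can be approximated from below by the maximum of two functions which are smooth on the safe set and which satisfy the strict CBF inequality there wherever they attain the maximum.
No safe state is lost, and the class $\K$ function stays the same.
The result comes from a general approximation theorem for convex Hamilton-Jacobi inequalities.

We then draw three consequences.
First, an open set is control invariant if and only if it has a two-piece CBF, with no assumption of boundedness, boundary regularity, or robustness.
Second, if the system is control-affine with a convex control set, then hysteresis between two smooth feedback laws keeps any such set invariant.
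Third, when the constraint set is bounded, pairs of polynomials form a sound and complete family of certificates for finite-horizon obstacle avoidance.
The number two cannot be lowered in any dimension $n\ge2$, and no dimension-free bound holds once a disturbance is present.

We note that the converse CBF theorems for controlled systems in \cite{Ames,Mestres} start from a set that is described by a differentiable function and is already made invariant by a regular feedback.
Topological obstructions to such feedbacks are given in \cite{deSa}.
The closest structural results concern stabilization.
They include semiconcave and stratified control Lyapunov functions \cite{Rifford00,Rifford05}, finite representations for practical stabilization \cite{Grune}, and patchy or hybrid feedbacks built from locally finite families of patches \cite{Ancona,Prieur}.
Hysteresis among several smooth functions is the idea behind synergistic Lyapunov and barrier functions \cite{Mayhew,Marley}, and \cite{Jiang} verifies a given finite family of polynomial barriers.
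To our knowledge, no bound on the number of pieces that is independent of the system was known for safety.
Our result is reminiscent of the theorem of Levitt and Sussmann \cite{Levitt} that every connected manifold carries a controllable pair of vector fields.
There the vector fields may be chosen freely, whereas ours must be admissible velocities and must respect a prescribed rate.

\section{Problem Setting and Preliminaries}

We study the system
\begin{equation}\label{eqn:dynamics}
    \dot{\xs} = f(\xs,\us),
\end{equation}
where $\U\subset\R^m$ is non-empty and compact and $f:\Rn\times\U\to\Rn$ is Lipschitz with constant $L$.
Control signals are measurable maps $\us:\Rge\to\U$, and $\traj$ is the trajectory from $x$ under $\us$.
A set $\Sf\subseteq\Rn$ is \emph{control invariant} if from each of its points some trajectory remains in $\Sf$ forever.
``Smooth'' means $C^\infty$.

Throughout, $\al:\Rge\to\Rge$ is a locally Lipschitz class $\K$ function, so it is strictly increasing and $\al(0)=0$.
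We write $\beta_\al(r,\cdot)$ for the solution of $\dot y=-\al(y)$, $y(0)=r$.
It stays positive when $r>0$.
We set
\begin{align*}
    H(x,p)&=\max_{u\in\U}\,p\cdot f(x,u),\\
    H_\ell(x,p)&=\max_{u\in\U}\,\{p\cdot f(x,u)+\ell(x,u)\},
\end{align*}
where $\ell$ is a continuous running payoff.

\begin{definition}[Viscosity inequality]
A continuous function $w$ on an open set $\Om$ satisfies $H_\ell(x,\nabla w)\ge0$ \textup{in the viscosity sense} if $H_\ell(x,\nabla\ph(x))\ge0$ whenever $\ph$ is $C^1$ near $x\in\Om$ and $w-\ph$ has a local maximum at $x$.
\end{definition}

\begin{definition}[Viscosity CBF \cite{HFH}]
A continuous $h:\Rn\to\Rge$ is a \textup{viscosity CBF} with respect to $\al$ if $H(x,\nabla h)+\al(h(x))\ge0$ in the viscosity sense on its \textup{safe set} $\{h>0\}$.
\end{definition}

Nothing is lost by taking $h$ non-negative, since only $\max\{0,h\}$ enters the definition.
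We use two results from \cite{HFH}.
\begin{itemize}
\item[(F1)] (Theorem 2 in \cite{HFH}.) A continuous $h\ge0$ is a viscosity CBF w.r.t.\ $\al$ iff it provides the \emph{Barrier Guarantee}: whenever $h(x)>0$ and $\theta\in[0,1)$, some control signal achieves $h(\traj(t))\ge\beta_\al(\theta h(x),t)$ for all $t\ge0$.
\item[(F2)] (Theorem 4 in \cite{HFH}.) A locally uniform limit of viscosity CBFs w.r.t.\ $\al$ is a viscosity CBF w.r.t.\ $\al$.
\end{itemize}

We also use the following consequence of partitions of unity without further comment.
If a condition at $x$ holds for all sufficiently small $c>0$, locally uniformly in $x$, then it holds with $c=c(x)$ for some positive smooth function.

\section{Two-Piece CBFs}

We first confirm that some non-smoothness is unavoidable.

\begin{example}\label{ex:wedge}
Let $\dot{\xs}_1=1$ and $\dot{\xs}_2=\us\in[-1,1]$.
The set $\Sf=\{|x_2|>x_1\}$, which is the complement of a wedge, is control invariant.
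Suppose it were the safe set of a viscosity CBF $h$ that is $C^1$ on $\Sf$.
Let $m(t)=\min_{|y|\le1}h(-t,y)$.
Then $m$ is continuous, $m(0)=0$, and $m(t)>0$ for $t>0$.

For small $t>0$ the minimum is attained at some $|y|<1$, because $h(0,\pm1)>0$.
At such a point $\partial_2h=0$, so the CBF inequality gives $-\partial_1h\le\al(m(t))$.
The upper right Dini derivative of $m$ therefore satisfies $D^+m\le\al(m)$.
Since $\al$ is locally Lipschitz, Gr\"onwall's inequality forces $m=0$ near $0$, a contradiction.
Appending constant states gives such an example in every dimension $n\ge2$.
\end{example}

The natural certificate in this example is $\max\{x_2-x_1,-x_2-x_1\}$, with one piece for each way around the wedge.
This suggests the following definition.
By a \emph{pair} on a set we mean two smooth real functions $W=(W_1,W_2)$ on that set.
We write $\overline W=\max\{W_1,W_2\}$, and we call the index $i$ \emph{active} at $x$ if $W_i(x)=\overline W(x)$.

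\begin{definition}[Two-piece CBF]
A \textup{two-piece CBF} w.r.t.\ $\al$ with open safe set $\Sf$ is a function $\max\{h_1,h_2\}$, where $h_1,h_2:\Rn\to\Rge$ are continuous, vanish outside $\Sf$, are positive and smooth on $\Sf$, and satisfy
\begin{equation}\label{eqn:two-piece}
    \max_{u\in\U}\nabla h_i(x)\cdot f(x,u)>-\al(h_i(x))
\end{equation}
whenever $i$ is active at $x\in\Sf$.
\end{definition}

Note that smoothness is required only on $\Sf$, and that $h_i$ need not be a CBF by itself, since \eqref{eqn:two-piece} may fail where $i$ is inactive.

\begin{lemma}\label{lemma:is-viscosity}
A two-piece CBF w.r.t.\ $\al$ is a viscosity CBF w.r.t.\ $\al$.
\end{lemma}
\begin{proof}
If $\max\{h_1,h_2\}-\ph$ has a local maximum at $x\in\Sf$ and $i$ is active at $x$, then so does $h_i-\ph$.
Hence $\nabla\ph(x)=\nabla h_i(x)$.
\end{proof}

\section{Main Theoretical Results}

Our first theorem concerns general convex Hamilton-Jacobi inequalities, and the other results build on it.

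\begin{theorem}\label{thm:pde}
Let $\Om\subseteq\Rn$ be open and let $\ell:\Om\times\U\to\R$ be continuous.
Assume that for each $x\in\Om$,
\begin{equation}\label{eqn:E}\tag{E}
    0\in\conv f(x,\U)\ \implies\ \inf_{p\in\Rn}H_\ell(x,p)\ge0.
\end{equation}
Let $w:\Om\to\R$ be continuous and satisfy $H_\ell(x,\nabla w)\ge0$ in the viscosity sense.
Then for each continuous $\eps:\Om\to(0,\infty)$ there is a pair $(w_1,w_2)$ on $\Om$ such that
\begin{enumerate}
    \item $|w_i-w|<\eps$ on $\Om$ for $i=1,2$;
    \item $H_\ell(x,\nabla w_i(x))>-\eps(x)$ whenever $i$ is active at $x$;
    \item zero is a regular value of $w_1-w_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:pde}.
\end{proof}

\begin{remark}
Condition \eqref{eqn:E} holds whenever $\ell\ge0$, which is the case for barrier inequalities.
It is vacuous when time is one of the states, which is the case for finite-horizon problems.
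It can fail for Lyapunov inequalities, where $\ell<0$, and for definitions of CBFs that require attraction from outside the safe set.
We make no claim when it fails.
\end{remark}

Let us explain why a choice among many controls can be reduced to a choice between two.
Where $0\notin\conv f(x,\U)$, some coordinate increases along every trajectory and can serve as a clock.
We assign to each relevant control a periodic family of thin lanes that run parallel to its velocity.
Generically no three lanes meet, so two smooth functions can describe all of them.
During a short part of each clock cycle, a sequence of binary choices moves the state into the lane of the desired control.
For the rest of the cycle, the state follows that lane.
In effect, the choice is stored in the fine position of the state.
The cost of changing lanes does not depend on the length of the cycle, so its average can be made arbitrarily small.

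Applied to barrier inequalities, Theorem \ref{thm:pde} shows that the class introduced in \cite{HFH} is exactly the closure of the two-piece CBFs.

\begin{theorem}\label{thm:main}
Let $\al$ be locally Lipschitz class $\K$, and let $h:\Rn\to\Rge$ be continuous.
The following are equivalent:
\begin{enumerate}
    \item $h$ is a viscosity CBF w.r.t.\ $\al$.
    \item For each $\tau>0$ there is a two-piece CBF $\max\{h_1,h_2\}$ w.r.t.\ $\al$, with safe set $\Sf=\{h>0\}$, such that
    \begin{equation}\label{eqn:sandwich}
        \beta_\al(h(x),\tau)\le h_i(x)\le h(x)
    \end{equation}
    for all $x\in\Rn$ and $i=1,2$, and such that $\{x\in\Sf\mid h_1(x)=h_2(x)\}$ is a smooth hypersurface (possibly empty).
    \item $h$ is a locally uniform limit of two-piece CBFs w.r.t.\ $\al$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

For $\al(r)=\gamma r$, the estimate \eqref{eqn:sandwich} reads $e^{-\gamma\tau}h\le h_i\le h$.
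The relative error is thus uniformly small, all the way to the boundary of the safe set.

The next result is a converse theorem.
It identifies the sets, as opposed to the functions, that two-piece CBFs describe.

\begin{theorem}\label{thm:converse}
Let $\al$ be any locally Lipschitz class $\K$ function.
An open set $\Sf\subseteq\Rn$ is control invariant if and only if it is the safe set of a two-piece CBF w.r.t.\ $\al$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:converse}.
\end{proof}

\begin{remark}
By Example \ref{ex:wedge}, two cannot be replaced by one in Theorems \ref{thm:main} and \ref{thm:converse} when $n\ge2$.
The absence of a disturbance is also essential.
Appendix \ref{app:game} gives a differential game in $\Rn$ and a robustly control invariant open set that cannot be certified with fewer than $n$ pieces.
\end{remark}

\section{Synthesis with Two-Piece CBFs}

We now turn two-piece certificates into controllers.
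The switching rule below is the usual synergistic hysteresis \cite{Mayhew,Marley}, and the feedback laws come from Artstein's argument \cite{Artstein}.
What is new is that, by Theorem \ref{thm:converse}, two modes serve for every open control invariant set.
For $q\in\{1,2\}$, write $\Delta_q=h_{3-q}-h_q$.

\begin{theorem}\label{thm:bit}
Suppose that $f$ is affine in $u$ and $\U$ is convex.
Let $h=\max\{h_1,h_2\}$ be a two-piece CBF w.r.t.\ $\al$ with safe set $\Sf$.
There are smooth maps $k_1,k_2:\Sf\to\U$ and continuous functions $\mu,\rho:\Sf\to(0,\infty)$ with the following property.
Let the measured state be $\hat\xs=\xs+\rho(\xs)e(t)$, where $e$ is any continuous signal with $|e|\le1$.
Apply $\us=k_q(\hat\xs)$, and replace $q$ by $3-q$ as soon as $\Delta_q(\hat\xs)\ge\mu(\hat\xs)$.
Then from each $(x,q_0)\in\Sf\times\{1,2\}$ the solution exists for all $t\ge0$, switches finitely often on bounded intervals, and satisfies
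\begin{equation}\label{eqn:closed-loop}
    h(\xs(t))\ge\beta_\al(h_{q_0}(x),t)>0.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eqn:two-piece}, the continuous functions
$m_q=\max\{\Delta_q,\,H(\cdot,\nabla h_q)+\al(h_q)\}$
are positive on $\Sf$.
Let $\mu=\frac13\min\{m_1,m_2\}$.
Then \eqref{eqn:two-piece} holds for $h_q$ on the relatively closed set $C_q=\{x\in\Sf\mid\Delta_q(x)\le2\mu(x)\}$.
Near each point of $C_q$, a constant input realizes this strict inequality.
The inequality is affine in $u$, so a partition of unity gives a smooth $k_q:\Sf\to\U$ that realizes it on all of $C_q$.

Choose a smooth $\rho>0$ such that, for both $q$, the bound $|\hat x-x|\le\rho(x)$ implies $\hat x\in\Sf$,
\begin{equation*}
    |\Delta_q(\hat x)-\Delta_q(x)|+|\mu(\hat x)-\mu(x)|\le\mu(x)/2,
\end{equation*}
and, if $x\in C_q$, also $\nabla h_q(x)\cdot f(x,k_q(\hat x))>-\al(h_q(x))$.

Between switches $\xs\in C_q$, so $\frac{d}{dt}h_q(\xs)\ge-\al(h_q(\xs))$.
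At a switch $\Delta_q(\xs)\ge\mu(\xs)/2$, so $h_q(\xs)$ jumps upward.
The comparison principle gives \eqref{eqn:closed-loop} for as long as the solution exists.
Since $f$ has linear growth, the solution stays in a compact subset of $\Sf$ on each bounded time interval.
There $\mu$ is bounded below and $h_1-h_2$ changes at a bounded rate.
The time between switches is therefore bounded below, and the solution extends to all $t\ge0$.
\end{proof}

\begin{corollary}
If $f$ is affine in $u$ and $\U$ is convex, then an open set is control invariant iff it can be rendered invariant by hysteresis switching between two feedback laws that are smooth on the set.
\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:converse} and \ref{thm:bit}. The reverse implication is immediate.
\end{proof}

We next return to HJR.
For a continuous $g:\Rn\to\R$, the avoid value function is
\begin{equation*}
    V(x,T)=\sup_{\us}\min_{t\in[0,T]}g(\traj(t)).
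\end{equation*}
It is continuous, non-increasing in $T$, and at most $g(x)$.
Single polynomials are known to give convergent \emph{outer} approximations in controlled reachability problems \cite{Henrion}.
A proof of safety needs an \emph{inner} approximation, that is, a lower bound on $V$.

\begin{theorem}\label{thm:poly}
Let $Q\subset\Rn$ be compact, let $\bar T>0$, and set $D=Q\times[0,\bar T]$.
Call a pair $P$ of polynomials in $(x,T)$ a \textup{certificate} if, on $D$, we have $\overline P\le g$ and
\begin{equation}\label{eqn:certificate}
    \partial_TP_i<H(x,\nabla_xP_i)\quad\text{wherever $i$ is active.}
\end{equation}
\begin{enumerate}
    \item For each $\eps>0$ there is a certificate with $V-\eps<\overline P<V$ on $D$.
    \item If $\{g>0\}\subseteq Q$, then every certificate satisfies $\overline P\le V$ at each point of $D$ where $\overline P>0$.
\end{enumerate}
\end{theorem}
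\begin{proof}
1) For $0\le s\le T$ we have $V(x,T)\le\sup_{\us}V(\traj(s),T-s)$.
Inserting a test function and letting $s\to0$ shows that $-\partial_TV+H(x,\nabla_xV)\ge0$ in the viscosity sense on $\Rn\times(0,\infty)$.
Condition \eqref{eqn:E} is vacuous for the dynamics $(f,-1)$.
Let $(w_1,w_2)$ be the pair given by Theorem \ref{thm:pde} with $\ell=0$ and constant tolerance $\delta=\eps/(3+\bar T)$.
Choose $\tau>0$ such that $V(x,T+\tau)\ge V(x,T)-\delta$ on $D$.
The functions $w_i(x,T+\tau)-\delta(1+T)$ are smooth near $D$, lie strictly between $V-\eps$ and $V$ on $D$, and satisfy \eqref{eqn:certificate}.
As $D$ is compact, these conditions persist under $C^1$-small perturbations.
We may thus replace both functions by polynomials.

2) By compactness there is an $s>0$ such that, whenever $i$ is active at $(x,T)\in D$, some constant input makes $P_i(\xs(t),T-t)$ non-decreasing for $t\in[0,s]$.
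Start where $\overline P=c>0$, and choose an active index and such an input anew every $s$ time units.
As long as $t\le T$ and the trajectory has stayed in $Q$, we get $g(\xs(t))\ge\overline P(\xs(t),T-t)\ge c$.
Since $g\le0$ on $\partial Q$, the trajectory stays in $Q$ until time $T$.
Hence $V(x,T)\ge c$.
\end{proof}

\begin{remark}
One polynomial does not suffice.
In Example \ref{ex:wedge}, take $g=|x_2|-x_1$, $Q=[-1,1]^2$, and $\bar T=1$, so that $V=g$.
Suppose a single $C^1$ function $P$ satisfied \eqref{eqn:certificate} and $V-1<P<V$ on $D$.
Then $m(t)=\min_{|y|\le1}P((-t,y),t)$ would be attained at $|y|<1$, and so would be non-increasing.
But $m(0)<0<m(1)$.
\end{remark}

\section{Conclusion}

For Lipschitz systems with compact control sets and no disturbance, the only singularity that a barrier function needs inside an open safe set is a crease along a smooth hypersurface.
Two-piece CBFs certify every open control invariant set, and their limits are exactly the non-negative viscosity CBFs.
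Restricting a search to maxima of two smooth functions therefore loses no open safe set, whereas restricting it to one smooth function can.

These are existence results.
The pieces that we construct oscillate on fine scales, and we give no bound on their derivatives, on the degree of the polynomials, or on the switching frequency.
It remains to understand how these quantities improve when more pieces are allowed.

\appendix

\subsection{Proof of Theorem \ref{thm:pde}}\label{app:pde}

Let $F(x)=\max_{u}|f(x,u)|$. We will use the estimates
\begin{align}
    |H_\ell(x,p)-H_\ell(x,p')|&\le F(x)|p-p'|,\label{eqn:Hp}\\
    |H_\ell(x,p)-H_\ell(x',p)|&\le L|x-x'||p|\nonumber\\
    &\quad+\max_u|\ell(x,u)-\ell(x',u)|.\label{eqn:Hx}
\end{align}
Fix a locally finite smooth partition of unity $(\omega_k)$ on $\Om$ with compact supports.
Also fix a smooth $\xi:\R\to[0,1]$ with $\xi=0$ on $(-\infty,0]$, $\xi=1$ on $[1,\infty)$, and $\xi'>0$ on $(0,1)$.

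Lemma \ref{lemma:finite} reduces the problem to locally finite maxima, using the standard sup-convolution \cite{Bardi}.
Lemmas \ref{lemma:join} and \ref{lemma:model} treat constant coefficients and contain the main construction.
Lemma \ref{lemma:local} transfers it to small balls, and Lemma \ref{lemma:cutoff} lets us glue the balls together.

\begin{lemma}\label{lemma:finite}
Let $w$ and $\eps$ be as in Theorem \ref{thm:pde}.
There is a function $\tilde w$ with $|\tilde w-w|<\eps$ which, near each $x_0\in\Om$, is the maximum of finitely many smooth functions $g_j$ satisfying $H_\ell(x_0,\nabla g_j(x_0))>-\eps(x_0)$.
\end{lemma}
\begin{proof}
First fix a compact $K\subset\Om$ and $\eta>0$.
Let $K'\subset\Om$ be a compact neighborhood of $K$, and set
\begin{equation*}
    q_y(x)=w(y)-\frac{|x-y|^2}{2\lambda},\qquad w^\lambda=\max_{y\in K'}q_y.
\end{equation*}
If $y$ is a maximizer at $x\in K$, then $|x-y|^2/(2\lambda)\le w(y)-w(x)$.
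As $\lambda\to0$, this gives first $|x-y|\to0$ and then $|x-y|^2/\lambda\to0$, uniformly in $x\in K$.
For small $\lambda$ the point $y$ is interior to $K'$, so the viscosity inequality at $y$ gives $H_\ell(y,p)\ge0$ for $p=(y-x)/\lambda=\nabla q_y(x)$.
By \eqref{eqn:Hx}, we can fix $\lambda$ so that $0\le w^\lambda-w<\eta/2$ on $K$ and
\begin{equation}\label{eqn:paraboloid}
    H_\ell(x,\nabla q_y(x))>-\eta
\end{equation}
for all such $x$ and $y$.
By compactness, there is a $\gamma\in(0,\eta/2)$ such that \eqref{eqn:paraboloid} holds for all $(x,y)\in K\times K'$ with $q_y(x)\ge w^\lambda(x)-\gamma$.
Restrict $y$ to a finite subset of $K'$ so dense that the maximum drops by at most $\gamma$ on $K$.
We obtain a finite maximum of paraboloids that is within $\eta$ of $w$ on $K$, and \eqref{eqn:paraboloid} holds for each paraboloid that attains it at $x\in K$.

Now let $K_k\subset\Om$ be a locally finite family of compact neighborhoods of the sets $\supp\omega_k$.
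Let $b_k=c_k\omega_k$, with $c_k>0$ so small that $b_k+F|\nabla b_k|<\eps/2$.
The function $b=\max_kb_k$ is positive and continuous.
Let $v_k$ be the finite maximum constructed above for $K_k$ and some $\eta_k<\min_{K_k}b/2$, and set
\begin{equation*}
    \tilde w(x)=\max\{v_k(x)+b_k(x)\mid x\in K_k\}.
\end{equation*}
Then $w+b/2<\tilde w<w+3b/2$, so $|\tilde w-w|<\eps$.
If $x_0\in\partial K_k$, then $v_k+b_k<w+b/2$ on $K_k$ near $x_0$, so this $k$ does not contribute there.
Near any $x_0$, therefore, $\tilde w$ is a finite maximum of smooth functions $q_y+b_k$.
We may discard those that do not attain the maximum at $x_0$.
The others satisfy the required inequality by \eqref{eqn:Hp} and \eqref{eqn:paraboloid}.
\end{proof}

For the next two lemmas, write points of $\Rn$ as $(t,y)\in\R\times\R^{n-1}$, and let $e_t=(1,0)$.
Fix $a_1,\dots,a_J\in\R^{n-1}$ and $b_1,\dots,b_J\in\R$, and define
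\begin{align*}
    \Lc_j\ph&=\partial_t\ph+a_j\cdot\nabla_y\ph+b_j,\\
    G(p)&=\max_j\,\{p\cdot(1,a_j)+b_j\}.
\end{align*}
Thus $G(\nabla\ph)=\max_j\Lc_j\ph$.
The function $G$ is Lipschitz, and $G(p+se_t)=G(p)+s$.

\begin{lemma}\label{lemma:join}
Let $w:\Rn\to\R$ be $\Lambda$-Lipschitz and let $\sigma,\delta,C>0$.
For each $k\in\Z$, let $W^k$ be a pair on the slab $\{k\sigma\le t\le(k+1)\sigma\}$ such that, on the whole slab and for $i=1,2$,
\begin{equation*}
    |W_i^k-w|+|\nabla W_i^k|\le C,\qquad G(\nabla W_i^k)\ge-\delta.
\end{equation*}
Suppose that $\overline W^{k-1}\le\overline W^k$ on $\{t=k\sigma\}$ for each $k$.
Then there is a pair $W$ on $\Rn$ with $|W_i-w|+|\nabla W_i|\le C'$ everywhere and $G(\nabla W_i)\ge-3\delta$ wherever $i$ is active.
The constant $C'$ depends only on $G,\Lambda,\sigma,\delta$, and $C$.
\end{lemma}
\begin{proof}
All constants below depend only on the listed data.
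Subtract $\delta(t-k\sigma)$ from both components of $W^k$.
Now $G(\nabla W_i^k)\ge-2\delta$, and the maximum jumps upward by at least $4\kappa:=\delta\sigma$ at each interface.
Consider one interface, say $t=0$, with the pair $W^-$ before it and $W^+$ after it.

Mollify $\overline W^-(0,\cdot)+2\kappa$ to get a smooth function $\ph(y)$ within $\kappa/2$ of it, without increasing the Lipschitz constant.
Let $Z(t,y)=\ph(y)+Mt$, with $M$ so large that $G(\nabla Z)\ge0$.
For all sufficiently small $r\in(0,\sigma/4)$,
\begin{align*}
    \overline W^-+\kappa&\le Z&&\text{for }-2r\le t\le0,\\
    Z+\kappa&\le\overline W^+&&\text{for }0\le t\le2r.
\end{align*}
On these two layers we set $W_i=(1-\chi)A_i+\chi B_i$, where
\begin{align*}
    A&=W^-,&B&=(Z,Z),&\chi&=\xi(t/r+2)&&(t\le0),\\
    A&=(Z,Z),&B&=W^+,&\chi&=\xi(t/r-1)&&(t\ge0).
\end{align*}
Away from the layers we keep the given pairs.
The result is smooth, and in each layer
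\begin{equation}\label{eqn:layer}
    \nabla W_i=(1-\chi)\nabla A_i+\chi\nabla B_i+\chi'(B_i-A_i)e_t.
\end{equation}

One of $A$ and $B$ has equal components.
Hence, where $0<\chi<1$, an index $i$ that is active for $W$ is active for both $A$ and $B$, and so $B_i-A_i\ge\kappa$.
Elsewhere $\chi'=0$.
For active $i$, the last term of \eqref{eqn:layer} therefore cannot decrease $G$.

Since $G$ is Lipschitz and $\nabla A_i,\nabla B_i$ are bounded, there is a $\vartheta\in(0,1/2)$, independent of $r$, such that $G((1-\chi)\nabla A_i+\chi\nabla B_i)\ge-3\delta$ when $\chi\notin[\vartheta,1-\vartheta]$.
When $\chi\in[\vartheta,1-\vartheta]$, we have $\chi'\ge c/r$ with $c>0$ independent of $r$.
The last term of \eqref{eqn:layer} then adds at least $c\kappa/r$ to $G$, which makes $G(\nabla W_i)\ge0$ for small $r$.
Fix such an $r$.
The bound $C'$ follows from \eqref{eqn:layer}, because $A_i$ and $B_i$ are within a bounded distance of $w$.
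\end{proof}

\begin{lemma}\label{lemma:model}
For all $\Lambda,\delta>0$ there is a constant $C$ with the following property.
Let $g_1,\dots,g_J$ be smooth on $\Rn$ with $|\nabla g_j|\le\Lambda$ and $\Lc_jg_j\ge0$, and let $w=\max_jg_j$.
Then there is a pair $W$ on $\Rn$ with $|W_i-w|+|\nabla W_i|\le C$ everywhere and $G(\nabla W_i)\ge-3\delta$ wherever $i$ is active.
\end{lemma}
\begin{proof}
If all the $a_j$ are equal, then $G$ is affine and $W_1=W_2=\log\sum_je^{g_j}$ works.
Otherwise, relabel so that $a_1\ne a_2$, and choose a linear functional $\theta$ on $\R^{n-1}$ with $\theta(a_1-a_2)=1$.
Let
\begin{equation*}
    \Gamma=\max_j\{\Lambda(1+|a_j|)+|b_j|\},
\end{equation*}
and fix an integer $T\ge2$ with $(2\Gamma+2)/T\le\delta$.
We construct pairs on the slabs of one cycle $0\le t\le T$.
No constant below depends on the particular functions $g_j$.

\emph{Step 1: the lanes.}
Choose $z_1,\dots,z_J\in\R/\Z$ such that no three of the moving points $z_j(t)=z_j+t\theta(a_j)\in\R/\Z$ ever coincide.
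Almost every choice works.
Indeed, a coincidence for distinct $j,j',j''$ requires $(z_j-z_{j'},z_j-z_{j''})$ to lie in the image of a fixed line (or point) in the two-dimensional torus, which is a null set.
By compactness there is a $\rho\in(0,1/10)$ such that, at each $t\in[0,T]$, each $z_j(t)$ is within distance $5\rho$ of at most one of the others.

Let $\lambda:\R/\Z\to[0,1]$ be smooth, equal to $1$ within distance $\rho$ of zero, and supported within distance $2\rho$ of zero.
Set
\begin{equation*}
    \lambda_j(t,y)=\lambda(\theta(y)-z_j(t)).
\end{equation*}
This function is constant in the direction $(1,a_j)$.
Choose an integer $N$ such that $\sigma=1/N$ satisfies $\sigma\le\rho$ and $2\sigma\max_j|\theta(a_j)|\le\rho$.

For each slab $k\sigma\le t\le(k+1)\sigma$ of the cycle, partition $\{1,\dots,J\}$ into sets $I_1^k$ and $I_2^k$, separating any two indices whose points are within $5\rho$ at time $k\sigma$.
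This is possible because each index has at most one such partner.
Points with indices in the same set stay more than $4\rho$ apart throughout the slab.
The functions $\lambda_j$, $j\in I_i^k$, thus have pairwise disjoint supports there.

\emph{Step 2: following a lane, $1\le t\le T$.}
By mollification, choose a smooth $\Lambda$-Lipschitz function $\hat w$ with $w-1\le\hat w\le w$.
Let $g_0=\hat w-\Gamma(T-t)$.
Then $\Lc_jg_0\ge0$ for every $j$, and $w-1-\Gamma T\le g_0\le w$ during the cycle.
Let $R(s)=\int_0^s\xi$, so that $0\le R'\le1$ and $(s-1)_+\le R(s)\le s_+$.
Define
\begin{equation*}
    E_j=\lambda_j\,R(g_j-g_0)\ge0.
\end{equation*}
Since $\lambda_j$ is constant in the direction $(1,a_j)$,
\begin{equation}\label{eqn:lane}
    \Lc_j(g_0+E_j)=(1-\nu_j)\Lc_jg_0+\nu_j\Lc_jg_j\ge0,
\end{equation}
where $\nu_j=\lambda_jR'(g_j-g_0)\in[0,1]$.
For $N\le k<NT$, set
\begin{equation*}
    W_i^k=g_0+\sum_{j\in I_i^k}E_j.
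\end{equation*}
Near each point of the slab at most one summand is non-zero, so \eqref{eqn:lane} gives $G(\nabla W_i^k)\ge0$.
Also $g_0\le W_i^k\le w$, and $\nabla W_i^k$ is bounded because $0\le R(g_j-g_0)\le1+\Gamma T$.
The maximum
\begin{equation*}
    \overline W^k=g_0+\max_jE_j=:Y
\end{equation*}
does not depend on the partition, so it has no jump between these slabs.
Moreover,
\begin{equation}\label{eqn:Y}
    Y\le w,\qquad Y\ge g_j-1\ \text{ wherever }\lambda_j=1.
\end{equation}

\emph{Step 3: changing lanes, $0\le t\le1$.}
We define $W^k$ for $k=N-1,\dots,0$ in turn.
Let $t'=(k+1)\sigma$.
By mollification, choose a smooth $\ph_k(y)$ with
\begin{equation*}
    \overline W^{k+1}(t',\cdot)-\sigma\le\ph_k\le\overline W^{k+1}(t',\cdot),
\end{equation*}
without increasing the Lipschitz constant.
For $i=1,2$, set
\begin{equation*}
    W_i^k(t,y)=\ph_k\big(y+(t'-t)a_i\big)+(t'-t)b_i.
\end{equation*}
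Then $\Lc_iW_i^k=0$, and $\overline W^k\le\overline W^{k+1}$ at $t=t'$.
The Lipschitz constant in $y$ does not grow from slab to slab, so the gradients stay bounded.
The distance to $w$ grows by at most $(\Gamma+1)\sigma$ per slab.

Fix $y$, and choose $j$ with $g_j(0,y)=w(0,y)$.
Following the index $1$ in $l$ of the $N$ slabs and the index $2$ in the others gives
\begin{equation*}
    \overline W^0(0,y)\ge Y(1,y+d_l)-\Gamma-1,
\end{equation*}
where $d_l=a_2+l\sigma(a_1-a_2)$.
The numbers $\theta(y+d_l)$, $0\le l\le N$, have spacing $\sigma\le\rho$ and span an interval of length one.
Hence $\lambda_j(1,y+d_l)=1$ for some $l$.
For this $l$, \eqref{eqn:Y} gives $Y(1,y+d_l)\ge g_j(0,y)-\Gamma-1$.
Therefore
\begin{equation}\label{eqn:cycle}
    \overline W^0(0,\cdot)\ge w(0,\cdot)-(2\Gamma+2).
\end{equation}

\emph{Step 4: closing the cycle.}
Subtract $(2\Gamma+2)t/T$ from all the functions $W_i^k$, $0\le k<NT$.
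They now satisfy $G(\nabla W_i^k)\ge-\delta$.
The maximum is at least $w-(2\Gamma+2)$ at the start of the cycle by \eqref{eqn:cycle}, and it is at most $w-(2\Gamma+2)$ at the end by \eqref{eqn:Y}.
Repeat the construction on each interval $[rT,(r+1)T]$, $r\in\Z$, measuring time from its left endpoint.
The maximum never jumps downward, so Lemma \ref{lemma:join} applies.
\end{proof}

We return to $H_\ell$.
Apply Lemma \ref{lemma:finite} with $\eps/2$, and replace $(w,\ell,\eps)$ by $(\tilde w,\ell+\eps/2,\eps/2)$.
This preserves \eqref{eqn:E}.
It thus suffices to prove Theorem \ref{thm:pde} under the following assumption, which we make from now on.
\begin{itemize}
\item[(P)] Near each $x_0\in\Om$, the function $w$ is the maximum of finitely many smooth functions $g_j$ with $H_\ell(x_0,\nabla g_j(x_0))>0$.
\end{itemize}

\begin{lemma}\label{lemma:local}
Let $x_0\in\Om$ satisfy $0\notin\conv f(x_0,\U)$, and let $\delta>0$.
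There is an open ball $\Bc$ about $x_0$ on which, for every $\eta>0$, there is a pair $W$ with bounded gradients such that $|W_i-w|\le\eta$ and such that $H_\ell(x,\nabla W_i)>-\delta$ wherever $i$ is active.
\end{lemma}
\begin{proof}
By separation, there are orthonormal coordinates $(t,y)$ centered at $x_0$ in which $e_t\cdot f(x_0,u)>0$ for all $u$.
For each $g_j$ in (P), choose $u_j$ attaining $H_\ell(x_0,\nabla g_j(x_0))$, and write
\begin{equation*}
    f(x_0,u_j)=c_j(1,a_j),\qquad\ell(x_0,u_j)=c_jb_j,
\end{equation*}
with $c_j>0$.
Then $\Lc_jg_j(x_0)>0$.
Use a cutoff to interpolate between $g_j$ near $x_0$ and its first-order Taylor polynomial farther away.
If the cutoff radius is small, we obtain smooth functions on $\Rn$, still denoted $g_j$, with $\Lc_jg_j\ge0$ and $|\nabla g_j|\le\Lambda$ everywhere for some $\Lambda$.
Their maximum still equals $w$ near $x_0$.

For each $s>0$, the functions $g_j(s\,\cdot)/s$ have the same two properties.
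Let $W^s$ be the pair that Lemma \ref{lemma:model} gives for them with tolerance $\delta/(6\max_jc_j)$, and let $W=sW^s(\cdot/s)$.
Then $|W_i-\max_jg_j|\le Cs$ and $|\nabla W_i|\le C$, with $C$ independent of $s$.
Since $H_\ell(x_0,p)\ge c_j(p\cdot(1,a_j)+b_j)$ for each $j$, we have $H_\ell(x_0,\nabla W_i(x))\ge-\delta/2$ whenever $i$ is active at $x$.
By \eqref{eqn:Hx} and the gradient bound, replacing $x_0$ by $x$ in $H_\ell$ costs less than $\delta/2$ on a ball that does not depend on $s$.
Finally, take $s\le\eta/C$.
\end{proof}

\begin{lemma}\label{lemma:cutoff}
Suppose $0\notin\conv f(x_0,\U)$, and let $\Bc$ be an open ball about $x_0$.
There are an open neighborhood $\Nc$ of $x_0$ and a constant $C$ with the following property.
For every $M>0$ there are smooth functions $\chi,\psi$ with compact support in $\Bc$ such that $0\le\chi\le1$, $\chi=1$ on $\Nc$, $|\psi|\le C$, and, for all $x$ and $u$,
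\begin{equation}\label{eqn:cutoff}
    \nabla\psi\cdot f\ge|\nabla\chi\cdot f|+M\,\mathbf 1_{\{0<\chi<1\}}-C.
\end{equation}
\end{lemma}
\begin{proof}
Take $x_0=0$, and choose a vector $e$ with $e\cdot f(0,u)>0$ for all $u$.
After shrinking $\Bc$, we have $(e\pm2x)\cdot f(x,u)\ge c>0$ on $\Bc\times\U$.
Let $s_\pm(x)=e\cdot x\pm(r-|x|^2)$, so that $\nabla s_\pm\cdot f\ge c$ on $\Bc\times\U$.
Fix $r>0$ so small that the compact lens
\begin{equation*}
    K=\{s_-\le0\le s_+\}=\{|e\cdot x|+|x|^2\le r\}
\end{equation*}
lies in $\Bc$.
Let $\Nc=\{|e\cdot x|+|x|^2<r/2\}$.
Choose a smooth $\zeta\ge0$ with compact support in $\Bc$ and $\zeta=1$ on $K$.
Choose a smooth, bounded, non-decreasing $\Xi:\R\to\R$ with $\Xi'\ge1+\max\xi'$ on $[-1,1]$.
For $d=\min\{r/2,c/M\}$, define
\begin{align*}
    \chi&=\xi(s_+/d)\,\xi(-s_-/d),\\
    \psi&=\zeta\,\big(\Xi(s_+/d)+\Xi(s_-/d)\big).
\end{align*}
Then $\chi$ is supported in $K$ and equals $1$ on $\Nc$.
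For some $C$ independent of $d$, we have $|\psi|\le C$ and
\begin{equation*}
    \nabla\psi\cdot f\ge\frac{\zeta}{d}\sum_\pm\Xi'(s_\pm/d)\,\nabla s_\pm\cdot f-C.
\end{equation*}
Both summands are non-negative on $\Bc$.
Where $\chi\in\{0,1\}$, we have $\nabla\chi=0$, and \eqref{eqn:cutoff} follows.
Where $0<\chi<1$, we have $\zeta=1$, and $|s_\pm|\le d$ for at least one sign.
Only such signs contribute to $|\nabla\chi\cdot f|$, each by at most $d^{-1}(\max\xi')\nabla s_\pm\cdot f$.
The first term on the right therefore exceeds $|\nabla\chi\cdot f|$ by at least $c/d\ge M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pde}]
\emph{Step 1: a background function.}
By (P), $w$ is locally Lipschitz.
Consider $w^0=\sum_k\omega_kw^{(k)}$, where each $w^{(k)}$ is a fine mollification of $w$ near $\supp\omega_k$.
We have
\begin{equation*}
    \nabla w^0=\sum_k\omega_k\nabla w^{(k)}+\sum_k(w^{(k)}-w)\nabla\omega_k.
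\end{equation*}
Hence there is a fixed continuous $\Lambda:\Om\to(0,\infty)$ such that $w^0$ can be chosen within any positive continuous tolerance of $w$ while $|\nabla w^0|\le\Lambda$.
The set
\begin{equation*}
    \Om_0=\Big\{x\in\Om\ \Big|\ \min_{|p|\le\Lambda(x)}H_\ell(x,p)>-\eps(x)/2\Big\}
\end{equation*}
is open.
By \eqref{eqn:E}, $0\notin\conv f(x,\U)$ for each $x\in\Om\setminus\Om_0$.

\emph{Step 2: local choices.}
About each $x_0\in\Om\setminus\Om_0$, take the ball of Lemma \ref{lemma:local} with $\delta=\eps(x_0)/4$.
Shrink it so that $\eps\ge\eps(x_0)/2$ on it and its radius is at most $\min\{1,\frac12\operatorname{dist}(x_0,\partial\Om)\}$.
Then apply Lemma \ref{lemma:cutoff} to this ball.
Write $\Om\setminus\Om_0$ as a locally finite union of compact sets, and cover each one by finitely many of the resulting neighborhoods of its points.
This gives a locally finite family of balls $\Bc_k$, $k\ge1$, with constants $C_k$ and neighborhoods $\Nc_k$ that cover $\Om\setminus\Om_0$.
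We now make the following choices, in order.
\begin{enumerate}
    \item Choose $\kappa_k>0$ with $\sum_{k:\,x\in\Bc_k}\kappa_kC_k<\eps(x)/2$ for all $x\in\Om$.
    \item Choose a continuous $\eta:\Om\to(0,\infty)$ with $\eta\le\eps/2$ and with $2\eta\le\kappa_k$ on each $\Bc_k$.
    \item Choose $W^0=(w^0,w^0)$ as in Step 1, and pairs $W^k$ on $\Bc_k$ as in Lemma \ref{lemma:local}, all within $\eta$ of $w$.
    \item Choose $M_k>0$ such that $|\nabla W_i^j\cdot f+\ell|\le\kappa_kM_k$ on $\Bc_k\times\U$, for all $i$ and all $j\ge0$, wherever $W^j$ is defined. Only finitely many $j$ are involved for each $k$.
    \item Let $\chi_k,\psi_k$ be given by Lemma \ref{lemma:cutoff} for $M_k$.
\end{enumerate}

\emph{Step 3: gluing.}
Set $A^0=W^0$ and $A^k=(1-\chi_k)A^{k-1}+\chi_kW^k$.
Locally this sequence is eventually constant, and we call its limit $A$.
Every $A_i^k$ is within $\eta$ of $w$.
Define
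\begin{equation*}
    w_i=A_i+\sum_{k\ge1}\kappa_k\psi_k.
\end{equation*}
These functions are smooth and satisfy conclusion 1).

Let $\chi_0=1$ and $\pi_j=\chi_j\prod_{k>j}(1-\chi_k)$.
The $\pi_j$ are non-negative and sum to one.
By induction, $A_i=\sum_j\pi_jW_i^j$ and
\begin{equation*}
    \nabla A_i=\sum_{j\ge0}\pi_j\nabla W_i^j+\sum_{k\ge1}\gamma_{i,k}\nabla\chi_k,
\end{equation*}
where $\gamma_{i,k}=(W_i^k-A_i^{k-1})\prod_{l>k}(1-\chi_l)$.
On $\Bc_k$ we have $|\gamma_{i,k}|\le2\eta\le\kappa_k$.
So \eqref{eqn:cutoff} gives, for all $x\in\Om$ and $u\in\U$,
\begin{align}
    \nabla w_i\cdot f+\ell\ge{}&\sum_{j\ge0}\pi_j\big(\nabla W_i^j\cdot f+\ell\big)\nonumber\\
    &+\sum_{k\ge1}\kappa_kM_k\mathbf 1_{\{0<\chi_k<1\}}-\frac{\eps}{2}.\label{eqn:glued}
\end{align}

If $0<\chi_k(x)<1$ for some $k$, then the right side is at least $-\eps(x)/2$ by the choice of $M_k$.
Otherwise $\pi_j(x)=1$ for exactly one $j$, and an index $i$ that is active for $(w_1,w_2)$ at $x$ is also active for $W^j$.
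In this case $H_\ell(x,\nabla W_i^j(x))>-\eps(x)/2$.
For $j\ge1$ this follows from Lemma \ref{lemma:local}.
For $j=0$ it holds because all the $\chi_k(x)$, $k\ge1$, vanish, so that $x\in\Om_0$.
Maximizing \eqref{eqn:glued} over $u$ proves conclusion 2).

\emph{Step 4: transversality.}
Conclusions 1) and 2) say that the continuous functions $\eps-|w_i-w|$ and
\begin{equation*}
    \max\{w_{3-i}-w_i,\ H_\ell(\cdot,\nabla w_i)+\eps\}
\end{equation*}
are positive.
Let $\varrho=\sum_kc_k\omega_k$ with sufficiently small $c_k>0$.
By \eqref{eqn:Hp}, these functions remain positive when $w_2$ is replaced by $w_2+s\varrho$, for any $s\in(0,1)$.
By Sard's theorem, we can take $s$ to be a regular value of $(w_1-w_2)/\varrho$.
This gives conclusion 3).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We use the following chain rule.
Suppose $H(x,\nabla v)\ge-c(x)$ in the viscosity sense, and let $\Psi$ be $C^1$ with $\Psi'>0$ on an open interval containing the range of $v$.
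Then $H(x,\nabla(\Psi\circ v))\ge-\Psi'(v(x))c(x)$ in the viscosity sense.
Indeed, if $\ph$ touches $\Psi\circ v$ from above, then $\Psi^{-1}\circ\ph$ touches $v$ from above, and $H$ is positively homogeneous in $p$.

For $r>0$, let $\Phi(r)=\int_1^r\mathrm ds/\al(s)$.
Since $\al$ is locally Lipschitz, $\Phi(r)\to-\infty$ as $r\to0$.
Also $\Phi(\beta_\al(r,t))=\Phi(r)-t$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
($1\to2$) We first create some slack in the CBF inequality.
Choose a smooth $\vartheta:\R\to(0,\tau)$ with $0<\vartheta'<1$.
On $\Sf$, define
\begin{equation*}
    w=\Phi^{-1}\big(\Phi(h)-\vartheta(\Phi(h))\big),
\end{equation*}
so that $\beta_\al(h,\tau)<w<h$.
By the chain rule, $H(x,\nabla w)+\ell(x)\ge0$ in the viscosity sense, where
\begin{equation*}
    \ell=\big(1-\vartheta'(\Phi(h))\big)\al(w).
\end{equation*}
We have $0<\ell<\al(w)$, so \eqref{eqn:E} holds.
Choose a continuous $\eps>0$ on $\Sf$ with
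\begin{equation*}
    \beta_\al(h,\tau)<w-\eps,\quad w+\eps<h,\quad\ell+\eps<\al(w-\eps).
\end{equation*}
Let $(h_1,h_2)$ be the pair given by Theorem \ref{thm:pde} on $\Om=\Sf$, extended by zero.
Then \eqref{eqn:sandwich} holds, which also shows that each $h_i$ is continuous on $\Rn$ and positive on $\Sf$.
Where $i$ is active,
\begin{equation*}
    H(x,\nabla h_i)>-\ell-\eps>-\al(w-\eps)>-\al(h_i).
\end{equation*}
The statement about the hypersurface is conclusion 3) of Theorem \ref{thm:pde}.

($2\to3$) By \eqref{eqn:sandwich}, $0\le h-h_i\le\tau\al(h)$. Let $\tau\to0$.

($3\to1$) This follows from Lemma \ref{lemma:is-viscosity} and (F2).
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}\label{app:converse}

The function $-w$ constructed below is a controlled counterpart of the Lyapunov functions for forward completeness in \cite{Angeli}.

\begin{proof}[Proof of Theorem \ref{thm:converse}]
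The safe set of a two-piece CBF is control invariant by Lemma \ref{lemma:is-viscosity} and (F1).
Conversely, let $\Sf$ be open and control invariant.
By Theorem \ref{thm:main}, it is enough to find a viscosity CBF with safe set $\Sf$.

For each compact $K\subset\Sf$ there is a compact $K'\subset\Sf$ such that, from each point of $K$, some trajectory stays in $K'$ for $t\in[0,1]$.
Indeed, a control signal that keeps the trajectory from $x$ in $\Sf$ also keeps the trajectories from a neighborhood of $x$ in a compact subset of $\Sf$ until time $1$, and finitely many such neighborhoods cover $K$.
We can thus recursively choose compact sets $K_k$, $k\ge1$, with union $\Sf$, and continuous functions $g_k:\Rn\to[0,1]$, such that $g_k=1$ on $K_k'\supseteq K_k$ and $\supp g_k\subset\inte K_{k+1}$.
Define
\begin{equation*}
    v_k(x)=\sup_{\us}\inf_{t\ge0}\big\{g_k(\traj(t))+t\big\}.
\end{equation*}
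Times $t>1$ do not affect the infimum.
Hence $v_k$ is continuous, by Gr\"onwall's inequality and the uniform continuity of $g_k$.
Moreover, $0\le v_k\le g_k$, and $v_k=1$ on $K_k$.

Restricting the infimum to $t\ge s$ gives $v_k(x)\le s+\sup_{\us}v_k(\traj(s))$.
If $v_k-\ph$ has a local maximum at $x$, then as $s\to0^+$,
\begin{align*}
    0&\le s+\sup_{\us}\ph(\traj(s))-\ph(x)\\
    &\le s\big(1+H(x,\nabla\ph(x))\big)+o(s).
\end{align*}
So $H(x,\nabla v_k)\ge-1$ in the viscosity sense.

The sum $w=\sum_k(v_k-1)\le0$ is locally finite on $\Sf$.
Each $v_k$ is locally constant outside $\supp g_k\setminus\inte K_k$, and these compact sets are pairwise disjoint.
Near any point of $\Sf$, therefore, $w$ differs from a single $v_k$ by a constant.
It follows that $H(x,\nabla w)\ge-1$ in the viscosity sense on $\Sf$.
Also $w\le-k$ on $\Sf\setminus K_{k+1}$.
The function $h=\Phi^{-1}(w)$, extended by zero outside $\Sf$, is thus continuous on $\Rn$.
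By the chain rule, it is a viscosity CBF w.r.t.\ $\al$ with safe set $\Sf$.
\end{proof}

\subsection{A Counter-Example with Disturbances}\label{app:game}

Consider the game
\begin{equation*}
    \dot{\xs}_j=(1-\us_j)\,\mathbf d_j,\qquad j=1,\dots,n,
\end{equation*}
where the control lies in the probability simplex and the disturbance lies in $[-1,1]^n$.
The controller can freeze any one coordinate, so $\Sf=\{x\mid\max_jx_j>0\}$ is robustly control invariant.
The robust CBF inequality replaces $H$ by
\begin{equation*}
    I(p)=\max_u\min_d\sum_jp_j(1-u_j)d_j=\max_j|p_j|-\sum_j|p_j|.
\end{equation*}
On $\Sf$, the function $\max_jx_j$ is a certificate with $n$ pieces, since $I$ vanishes on each coordinate vector.

Now let $h\ge0$ be continuous with $\{h>0\}=\Sf$.
Suppose that on $\Sf$ it is the maximum of $k<n$ functions $h_i$ of class $C^1$, each satisfying $I(\nabla h_i)\ge-\al(h_i)$ wherever it attains the maximum.
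At any $x\in\Sf$, each piece that attains the maximum has at most one partial derivative exceeding $\al(h(x))$.
As $k<n$, there is a $j$ such that $\partial_jh_i(x)\le\al(h(x))$ for all these pieces.
The one-sided derivative of $h$ in the $j$th coordinate direction is then at most $\al(h(x))$.

Let $m(t)$ be the minimum of $h$ over $\{x\in\Rge^n\mid\sum_jx_j=t\}$.
This function is continuous, with $m(0)=0$ and $m(t)>0$ for $t>0$.
Moving a minimizer in the direction just found shows that $D^+m(t)\le\al(m(t))$ for $t>0$.
As in Example \ref{ex:wedge}, this contradicts Gr\"onwall's inequality.
Hence at least $n$ pieces are needed.

\end{document}
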